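\documentclass[10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\bfi}{\bfseries\itshape}
\newcommand{\vertiii}[1]{{\left\vert\kern-0.25ex\left\vert\kern-0.25ex\left\vert #1
  \right\vert\kern-0.25ex\right\vert\kern-0.25ex\right\vert}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Zm}{\mathbb{Z}_-}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\bzeta}{\boldsymbol{\zeta}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Ebar}{\overline{\mathcal{E}}}

\begin{document}

\title{\textbf{The universality of echo state networks has a short proof}}
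\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper gives a short proof of the theorem of Grigoryeva and Ortega that echo state networks
uniformly approximate every discrete-time fading memory filter with uniformly bounded left-infinite
inputs. We consider the uniform closure of the functionals computed by networks with a strictly
triangular reservoir matrix. This vector space is stable under the following operation: delay a
functional by one step, add a linear function of the present input, and apply a continuous function
of one variable. It therefore contains the exponentials of linear functionals, and the
Stone--Weierstrass theorem concludes the argument. No universality theorem for neural networks or
reservoir systems is quoted, and no fixed point theorem is needed. The approximating networks have
the echo state and the fading memory properties for every continuous squashing activation.
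\end{abstract}

\section{Introduction}

A family of models is called {\bfi universal} when it is dense in the class of maps that one wants
to learn. For continuous functions on compact sets, the universality of sigmoidal networks with one
hidden layer is due to Cybenko \cite{Cyb} and to Hornik, Stinchcombe, and White \cite{HSW}. For
systems driven by an infinitely long past, Boyd and Chua \cite{BC} showed that {\bfi fading memory}
amounts to continuity on a compact space of input histories, which makes the Stone--Weierstrass
theorem available.

The models studied here are the {\bfi echo state networks (ESNs)} \cite{Mat,JH}, that is, the
state-space systems
\begin{equation}\label{esn}
\left\{
\begin{aligned}
\bx_t&=\sigma(A\bx_{t-1}+C\bz_t+\bzeta),\\
\by_t&=W\bx_t,
\end{aligned}
\right.
\end{equation}
with inputs $\bz_t\in\R^n$, states $\bx_t\in\R^N$, and outputs $\by_t\in\R^d$. The parameters are
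the {\bfi reservoir matrix} $A\in\R^{N\times N}$, together with $C\in\R^{N\times n}$,
$\bzeta\in\R^N$, and the {\bfi readout} $W\in\R^{d\times N}$. The {\bfi activation}
$\sigma:\R\to\R$ acts on each component. Grigoryeva and Ortega \cite[Theorem 4.1]{GrO} proved that
ESNs are universal among fading memory filters with uniformly bounded inputs. Their argument starts
from the universality of state-affine systems \cite{SAS} and replaces the state-affine map by a
feedforward network. It then finds solutions with Schauder's theorem, controls them by a contraction
estimate, and reaches the form \eqref{esn} through a morphism of systems.

The simplest later proof that we know, and the closest to ours, is that of Gonon and Ortega
\cite{GoO21}, who adapt their construction for stochastic inputs \cite{GoO20}. They truncate the
memory of the filter and apply the multivariate approximation theorem for neural networks to the
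truncation. They then store past inputs in a chain of networks that approximate the identity on
growing balls, estimate the error accumulated along the chain, and assemble the pieces into a
nilpotent block matrix. This also gives the echo state and fading memory properties, for bounded
non-constant Lipschitz activations. Li and Yang \cite{LY} use an approximate delay line to treat
random weights and more general activations, without guaranteeing the echo state property. A
continuous-time counterpart of the theorem has recently been obtained in \cite{AOR}.

The contribution of this paper is {\it a proof with no truncation of the target, no multivariate
network approximation theorem, and no propagation of errors}. Instead of building a network for a
given target, we study the closure $\Ebar$ of the functionals computed by networks with strictly
triangular $A$. Let $T$ be the one-step delay. Appending neurons to a network shows that
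\[
H\in\Ebar\quad\Longrightarrow\quad
\big(\bz\mapsto\varphi(H(T\bz)+\bc^\top\bz_0)\big)\in\Ebar
\]
for every $\bc\in\R^n$ and every continuous $\varphi:\R\to\R$. The choice $\varphi={\rm id}$ yields
all linear functionals of finitely many inputs. The choice $\varphi=\exp$ yields their exponentials,
and these span a dense algebra.

The ingredients have precedents. Triangular reservoirs, and the storage of inputs by approximate
identities, come from \cite{GoO20,GoO21}. Sums of filters are realized by parallel reservoirs in
\cite{SAS}. Staircase approximation by sigmoids and the reduction to one variable by exponentials or
cosines are classical for feedforward networks \cite{HSW,Pin}; see \cite{CST,Ism} for that reduction
with infinite-dimensional inputs. What we add is the implication displayed above, which takes care
of the memory and of the nonlinearity at once.

The rest of the paper is organized as follows:
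\begin{itemize}
\item Section \ref{sec:filters} recalls the definitions and expresses them in terms of continuous
functionals.
\item Section \ref{sec:tools} proves two elementary lemmas, one on triangular networks and one on
functions of a real variable.
\item Section \ref{sec:main} states and proves the universality theorem.
\end{itemize}

\section{Filters, functionals, and fading memory}\label{sec:filters}

\paragraph{Notation.}
Let $\Zm=\{0,-1,-2,\dots\}$ and let $\|\cdot\|$ be the Euclidean norm. We fix a non-empty compact
set $D\subset\R^n$ and give the input space $K:=D^{\Zm}$ the product topology, which is compact and
metrizable. The space $C(K)$ of continuous real functions on $K$ carries the supremum norm. The
{\bfi delay} of a sequence is defined by $(T\bz)_t:=\bz_{t-1}$; it is a continuous map from $K$ to
itself. A {\bfi squashing function} is a non-decreasing $\sigma:\R\to[-1,1]$ with limits $\pm1$ at
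$\pm\infty$.

\paragraph{Filters and systems.}
Causality allows us to regard a filter as a map $U:K\to(\R^d)^{\Zm}$ between left-infinite
sequences, and time-invariance then says that $U\circ T=T\circ U$. Equivalently, a {\bfi causal and
time-invariant filter} is a map that satisfies
\begin{equation}\label{functional}
U(\bz)_{-k}=H_U(T^k\bz),\quad k\geq0,\qquad\text{where}\quad H_U(\bz):=U(\bz)_0 .
\end{equation}
We call $H_U$ the {\bfi functional} of $U$. For two such filters, \eqref{functional} gives
\begin{equation}\label{isometry}
\vertiii{U-U'}_\infty:=\sup_{\bz\in K}\sup_{t\in\Zm}\|U(\bz)_t-U'(\bz)_t\|
=\sup_{\bz\in K}\|H_U(\bz)-H_{U'}(\bz)\|=:\vertiii{H_U-H_{U'}}_\infty .
\end{equation}
A {\bfi generalized filter} of \eqref{esn} is a map $\bz\mapsto\by$ obtained by choosing, causally,
a solution $\bx$ of the state equation for each input. The network has the {\bfi echo state
property} when each input has exactly one solution. In that case there is only one such filter.

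\paragraph{Fading memory.}
A {\bfi weighting sequence} is a decreasing sequence $(w_k)_{k\geq0}$ in $(0,1]$ that tends to zero.
It defines the norm $\|\bz\|_w:=\sup_{k\geq 0}w_k\|\bz_{-k}\|$. A causal and time-invariant filter
has the {\bfi fading memory property} with respect to $w$ when its outputs have finite weighted norm
and it is continuous for $\|\cdot\|_w$ on inputs and outputs. The following reformulation is standard
\cite[Section 2.3]{GrO}; Appendix \ref{app:fmp} contains its short verification.

\begin{proposition}\label{prop:fmp}
Let $w$ be any weighting sequence. A causal and time-invariant filter $U$ on $K$ has the fading
memory property with respect to $w$ if and only if $H_U:K\to\R^d$ is continuous.
\end{proposition}

\section{Triangular networks and approximation in one variable}\label{sec:tools}

We call the network \eqref{esn} {\bfi triangular} when $A_{ij}=0$ for all $j\geq i$, so that each
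neuron is fed only by the input and by the neurons that precede it.

\begin{lemma}\label{lem:networks}
Let $\sigma:\R\to\R$ be continuous. Every triangular network has the echo state property, and its
filter is causal and time-invariant with a continuous functional. The set $\E\subset C(K)$ of
functionals of triangular networks with scalar output has the following properties:
\begin{description}
\item[(i)] $\E$ is a vector space, and any $H_1,\dots,H_d\in\E$ are the components of the functional
of a single triangular network.
\item[(ii)] If $H\in\E$, $\bc\in\R^n$, and $b\in\R$, then
$\bz\mapsto\sigma(H(T\bz)+\bc^\top\bz_0+b)$ belongs to $\E$.
\end{description}
\end{lemma}

\noindent\textbf{Proof.\ \ }Let $C_i$ be the $i$th row of $C$. The equation of the $i$th neuron,
\[
x^i_t=\sigma\Big(\sum_{j<i}A_{ij}x^j_{t-1}+C_i\bz_t+\zeta_i\Big),
\]
defines the sequence $x^i$ explicitly in terms of $\bz$ and $x^1,\dots,x^{i-1}$. By induction on
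$i$, there is exactly one solution, and $x^i_t$ is a continuous function of
$(\bz_t,\dots,\bz_{t-i+1})$, the same function for every $t$. This proves the first claim.

For {\bf (i)}, run the networks side by side. The resulting block diagonal reservoir matrix is again
strictly lower triangular, and the readout can list the individual outputs or form any linear
combination of them. For {\bf (ii)}, take a triangular network with functional $H$, so that
$W\bx_{-1}=H(T\bz)$. Append the neuron $x^{N+1}_t=\sigma(W\bx_{t-1}+\bc^\top\bz_t+b)$ and use it as
the output. \quad$\blacksquare$

\begin{lemma}\label{lem:staircase}
Let $\sigma$ be a squashing function. On a compact interval, every continuous function $\varphi$ is
a uniform limit of linear combinations of the functions $u\mapsto\sigma(au+b)$, $a,b\in\R$.
\end{lemma}

\noindent\textbf{Proof.\ \ }Given $\eta>0$, choose a partition $u_0<\dots<u_m$ of the interval such
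that $\varphi$ oscillates by at most $\eta$ on each $[u_{j-1},u_j]$. Put
$\Delta_j:=\varphi(u_j)-\varphi(u_{j-1})$ and
\[
g:=\varphi(u_0)+\sum_{j=1}^m\Delta_js_j,\qquad
s_j(u):=\tfrac12+\tfrac12\,\sigma\big(\lambda(2u-u_{j-1}-u_j)\big)\in[0,1].
\]
Here $\lambda$ is taken so large that, for all $j$, we have $s_j(u)\leq1/m$ when $u\leq u_{j-1}$ and
$s_j(u)\geq1-1/m$ when $u\geq u_j$. The function $g$ has the required form, because constants are
multiples of $\sigma(0\cdot u+b)$ for any $b$ with $\sigma(b)\neq0$. For $u\in[u_{k-1},u_k]$,
\[
g(u)-\varphi(u)=\big(\varphi(u_{k-1})-\varphi(u)\big)+\Delta_ks_k(u)
+\Big(\sum_{j<k}\Delta_j(s_j(u)-1)+\sum_{j>k}\Delta_js_j(u)\Big).
\]
Since $|\Delta_j|\leq\eta$, each of the three terms is at most $\eta$ in absolute value.
\quad$\blacksquare$

\section{Universality of echo state networks}\label{sec:main}

The only approximation result that the proof takes from the literature is the Stone--Weierstrass
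theorem \cite[Theorem 7.32]{Rud}: {\it a subalgebra of $C(K)$ that contains the constants and
separates the points of the compact space $K$ is dense in $C(K)$}.

\begin{theorem}\label{thm:main}
Let $D\subset\R^n$ be compact and non-empty, let $\sigma$ be any continuous squashing function, and
let $U:D^{\Zm}\to(\R^d)^{\Zm}$ be a causal and time-invariant fading memory filter. For every
$\epsilon>0$ there is a triangular echo state network \eqref{esn} with activation $\sigma$ such
that:
\begin{description}
\item[(i)] The network has the echo state property. Its unique filter $U_{\rm ESN}$ is causal,
time-invariant, and has the fading memory property with respect to every weighting sequence.
\item[(ii)] This filter and its functional $H_{\rm ESN}$ satisfy
\[
\vertiii{U-U_{\rm ESN}}_\infty=\vertiii{H_U-H_{\rm ESN}}_\infty<\epsilon .
\]
\end{description}
\end{theorem}

\begin{remark}\normalfont
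Theorem 4.1 of \cite{GrO} is obtained by taking for $D$ the closed unit ball. That theorem bounds
the error of all the generalized filters of the network and, if the echo state property happens to
hold, that of its functional. Both claims follow from {\bf (i)} and {\bf (ii)}. The ball is written
in \cite{GrO} with the symbol for an open ball, but the argument there uses its compactness, and it
is closed in \cite{GoO21}. Appendix \ref{app:open} shows that this reading is necessary.
\end{remark}

\noindent\textbf{Proof of the theorem.\ \ }Let $\Ebar$ be the closure of $\E$ in $C(K)$. It is a
vector space by Lemma \ref{lem:networks}. We claim that, for all $\bc\in\R^n$ and all continuous
$\varphi:\R\to\R$,
\begin{equation}\label{key}
H\in\Ebar\quad\text{and}\quad G(\bz)=H(T\bz)+\bc^\top\bz_0
\qquad\Longrightarrow\qquad\varphi\circ G\in\Ebar .
\end{equation}
If $H\in\E$, then Lemma \ref{lem:networks}{\bf (ii)}, applied to $aH$ and $a\bc$, gives
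$\sigma(aG+b)\in\E$ for all $a,b\in\R$. Lemma \ref{lem:staircase}, on an interval that contains
$G(K)$, then gives $\varphi\circ G\in\Ebar$. The claim extends to $H\in\Ebar$ because $\varphi$ is
uniformly continuous on bounded sets, so that $H\mapsto\varphi\circ G$ is a continuous map of $C(K)$
into itself.

Consider now the linear functionals $\ell(\bz)=\sum_{k=0}^m\bc_k^\top\bz_{-k}$, with $m\geq0$ and
$\bc_k\in\R^n$. Each of them can be written as
\[
\ell(\bz)=\ell'(T\bz)+\bc_0^\top\bz_0,\qquad\ell'(\bz):=\sum_{k=0}^{m-1}\bc_{k+1}^\top\bz_{-k},
\]
where $\ell'=0\in\Ebar$ if $m=0$. By \eqref{key} with $\varphi={\rm id}$ and induction on $m$, they
all belong to $\Ebar$. By \eqref{key} with $H=\ell'$ and $\varphi=\exp$, so do all the $e^\ell$.

The linear span of the $e^\ell$ is an algebra, since $e^{\ell_1}e^{\ell_2}=e^{\ell_1+\ell_2}$. It
contains $e^0=1$, and it separates points because every coordinate of every $\bz_{-k}$ is one of the
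$\ell$. The Stone--Weierstrass theorem yields $\Ebar=C(K)$.

By Proposition \ref{prop:fmp}, the $d$ components of $H_U$ lie in $C(K)$. Approximate each one by an
element of $\E$ with error less than $\epsilon/\sqrt d$, and combine these elements in one triangular
network by Lemma \ref{lem:networks}{\bf (i)}. Part {\bf (ii)} follows from \eqref{isometry}, and
part {\bf (i)} from Lemma \ref{lem:networks} and Proposition \ref{prop:fmp}. \quad$\blacksquare$

\medskip

The squashing hypothesis was used only through Lemma \ref{lem:staircase}. If that lemma is replaced
by its sharp version from the literature, the same proof identifies all the admissible continuous
activations. The resulting statement, proved in Appendix \ref{app:cor}, also contains
\cite[Theorem 2.1]{GoO21}.

\begin{corollary}\label{cor:nonpoly}
Theorem \ref{thm:main} holds for every continuous $\sigma:\R\to\R$ that is not a polynomial. If $D$
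is infinite, it fails for every polynomial $\sigma$.
\end{corollary}

\begin{remark}\normalfont
As in \cite{GrO,GoO21}, these are existence statements. They give no bound on the number of neurons,
and all the parameters of the network may depend on $U$ and $\epsilon$.
\end{remark}

\section{Appendices}

\subsection{Proof of Proposition \ref{prop:fmp}}\label{app:fmp}

Let $B$ be a subset of a Euclidean space with diameter $R<\infty$. For $\bz,\bz'\in B^{\Zm}$ and
$k\geq0$,
\begin{equation}\label{topologies}
w_k\max_{0\leq j\leq k}\|\bz_{-j}-\bz'_{-j}\|\leq\|\bz-\bz'\|_w
\leq\max_{0\leq j\leq k}\|\bz_{-j}-\bz'_{-j}\|+Rw_k .
\end{equation}
Since $w_k>0$ and $w_k\to0$, the weighted norm induces the product topology on $B^{\Zm}$. If $U$ has
fading memory, then $H_U$ is continuous because
$w_0\|H_U(\bz)-H_U(\bz')\|\leq\|U(\bz)-U(\bz')\|_w$. Conversely, if $H_U$ is continuous, then
$B:=H_U(K)$ is bounded and $U:K\to B^{\Zm}$ has the continuous components $H_U\circ T^k$. Hence $U$
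is continuous for the product topologies, and therefore for the weighted norms.
\quad$\blacksquare$

\subsection{Proof of Corollary \ref{cor:nonpoly}}\label{app:cor}

The one-dimensional case of \cite[Theorem 1]{LLPS} states that, if $\sigma$ is continuous and not a
polynomial, then the functions $u\mapsto\sigma(au+b)$, $a,b\in\R$, span a dense subspace of $C(J)$
for every compact interval $J$. With this in place of Lemma \ref{lem:staircase}, the proof of
Theorem \ref{thm:main} is unchanged.

Suppose that $\sigma$ is a polynomial of degree at most $r$, and take $d=1$. Fixing the inputs
$\bz_t$ for $t\leq-1$ fixes the state $\bx_{-1}$ of a triangular network, so its output
$W\sigma(A\bx_{-1}+C\bz_0+\bzeta)$ is a polynomial of degree at most $r$ in $\bz_0$. These
polynomials form a finite-dimensional, hence closed, subspace of $C(D)$, which is proper when $D$ is
infinite. If $f\in C(D)$ lies outside this subspace, the fading memory filter $U(\bz)_t:=f(\bz_t)$
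cannot be approximated. \quad$\blacksquare$

\subsection{The input ball has to be closed}\label{app:open}

Let $B$ be the open unit ball of $\R^n$ and define $U(\bz)_t:=\sin\big(1/(1-\|\bz_t\|)\big)$ on
$B^{\Zm}$. This filter is bounded, causal, time-invariant, and continuous for the product
topologies, so it has fading memory by \eqref{topologies}. Take any generalized filter of an ESN
with continuous activation, and fix $\bz_t=\mathbf{0}$ for $t\leq-1$. By causality this fixes
$\bx_{-1}$. As $\bz_0$ tends radially to a point of the unit sphere, the output
$W\sigma(A\bx_{-1}+C\bz_0+\bzeta)$ converges, whereas $U(\bz)_0$ oscillates between $-1$ and $1$.
The uniform error is thus at least $1$, and the theorem would be false on $B^{\Zm}$.

If the functional of a causal and time-invariant filter on $B^{\Zm}$ is {\it uniformly} continuous
for a weighted norm, then it extends continuously to $\overline{B}^{\,\Zm}$, and Theorem
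\ref{thm:main} applies to the filter by restriction.

\end{document}
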